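\documentclass{amsart}
\usepackage[a4paper,left=3.5cm,right=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{bm}
\usepackage{algorithm}
\setlist[description]{leftmargin=*}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Lor}{\mathbb{R}^{1,d}}
\newcommand{\ee}{\bm{e}}
\newcommand{\xx}{\bm{x}}
\newcommand{\yy}{\bm{y}}
\newcommand{\zz}{\bm{z}}
\newcommand{\qq}{\bm{q}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ww}{\bm{w}}
\newcommand{\bt}{\bm{t}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\strain}{Strain}
\DeclareMathOperator{\arcosh}{arcosh}
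\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Strain minimization on the hyperboloid]{Lerna: Near-optimal strain minimization on the hyperboloid, uniformly in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The hydra method of Keller-Ressel and Nargang minimizes hyperbolic strain over Lorentz space. Its output still has to be projected onto hyperbolic space, after which the strain can exceed the optimum by a factor of order $\sqrt n$ for $n$ points. We introduce lerna (Lorentzian embedding by relaxation and norm-preserving approximation), a method whose guarantee holds for the hyperbolic embedding itself. For arbitrary dissimilarities and in every dimension, it comes within a factor $1.85$ of the smallest possible strain in polynomial time. A randomized extension, lerna+, achieves the factor $1+\eps$ in $2^{\mathrm{poly}(1/\eps)}$ times polynomial time, with a bound that does not depend on the embedding dimension. We also show that exact minimization is NP-hard in every fixed dimension.
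\end{abstract}

\maketitle

\section{Introduction}

Spectral methods are a standard tool for representing networks and dissimilarity data in hyperbolic space \cite{wilson,desa,hydra,lhydra,kume}. Their main theoretical justification is the Optimal Approximation theorem of Keller-Ressel and Nargang \cite[Thm.~3.2]{hydra}: the method \texttt{hydra} finds, by a single Eigendecomposition, a global minimizer of \emph{strain}, the least-squares error in the hyperbolic cosines of the distances. However, this minimum is taken over the ambient Lorentz space. The minimizing points do not in general lie in hyperbolic space, and the theorem says nothing about their projections onto it. Minimization over hyperbolic space itself is formulated by Tabaghi and Dokmani\'c \cite[\S3.2]{hdm}, who give a heuristic that they describe as suboptimal.

Here, we extend the optimality guarantee from Lorentz space to hyperbolic space. The method \texttt{lerna} solves one convex program and rounds the solution without leaving the hyperboloid. We show that its strain is at most $1.85$ times that of the best hyperbolic embedding of the same dimension. Our main result concerns the extension \texttt{lerna+}, which replaces $1.85$ by $1+\eps$. The error is purely relative, no dimensions are added, and nothing is assumed about the data. For fixed $\eps$ the running time is polynomial even if the dimension grows with the number of points. Finally, a hardness theorem shows that some loss of this kind is unavoidable.

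\section{Embeddings into Hyperbolic Space}

\subsection{Hyperbolic Space}
We use the notation of \cite{hydra}. \emph{Lorentz space} $\Lor$ is $\RR^{d+1}$ with the product
\[\xx\circ\yy=x_1y_1-(x_2y_2+\dots+x_{d+1}y_{d+1}).\]
Hyperbolic space of curvature $-\kappa<0$ is the hyperboloid
\[\cH_d=\{\xx\in\Lor:\xx\circ\xx=1,\ x_1>0\}\]
with distance $\kappa^{-1/2}\arcosh(\xx\circ\yy)$. In particular, $\xx\circ\yy\ge1$ on $\cH_d$.

For matrices, and for pairs of matrices, $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ are the Frobenius norm and inner product. We write $\norm{\cdot}_{\mathrm{op}}$ for the operator norm, $H\succeq0$ for positive semidefiniteness, $\lambda_1(H)\ge\dots\ge\lambda_n(H)$ for Eigenvalues, and $x_+=\max(x,0)$.

\subsection{Embedding of Distances}\label{sec:problem}
Let $D=[d_{ij}]$ be a symmetric, non-negative $n\times n$ matrix with zero diagonal, for instance the shortest-path matrix of a network. Let $1\le d\le n-1$, and set $A=[a_{ij}]=[\cosh(\sqrt\kappa\,d_{ij})]$. The strain of a configuration is given by
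\[\strain(\xx_1,\dots,\xx_n)^2=\sum_{i,j}(a_{ij}-\xx_i\circ\xx_j)^2 .\]
We distinguish two optimal values,
\begin{equation}\label{eq:problems}
\sigma_L=\inf_{\xx_i\in\Lor}\strain(\xx_1,\dots,\xx_n),\qquad
\sigma_H=\inf_{\xx_i\in\cH_d}\strain(\xx_1,\dots,\xx_n).
\end{equation}
They satisfy $\sigma_L\le\sigma_H\le\norm A$; for the second inequality let all points coincide. By \cite[Thm.~3.2]{hydra} and its proof, \texttt{hydra} attains $\sigma_L$ with points of positive first coordinate, and
\begin{equation}\label{eq:sigmaL}
\sigma_L^2=\norm A^2-\lambda_1(A)^2-\sum_{i>n-d}(-\lambda_i(A))_+^2 .
\end{equation}
If $\sigma_L=0$, these points lie in $\cH_d$ and reproduce $D$ exactly. We therefore assume $\sigma_L>0$. Our goal is to come close to $\sigma_H$ with points of $\cH_d$.

Running times refer to real arithmetic with input $A$. An exact Eigendecomposition counts as polynomially many operations, and drawing a uniform or Gaussian variable as one. Convex programs are solved only to a finite accuracy, which enters through
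\[\ell=\log(2\norm A/\sigma_L).\]
By \eqref{eq:sigmaL}, $\sigma_L$ is at least the modulus of some non-zero Eigenvalue of $A$. For rational $A$, the number $\ell$ is therefore polynomially bounded in the input length.

\subsection{Connection to prior work and innovations}
The closest earlier work falls into three groups.
\begin{itemize}[leftmargin=*]
\item \textbf{Spectral methods} \cite{wilson,desa,hydra} factorize the matrix $A$. Later developments include the landmark version \texttt{L-hydra} \cite{lhydra} and a treatment of all curvatures \cite{kume}. The strain minimized in \cite{hydra,lhydra,kume} does not include the constraints $\xx_i\circ\xx_i=1$; see in particular \cite[Remark~7]{kume}.
\item \textbf{Convex relaxations.} We take from \cite{hdm} the representation of a hyperbolic Gram matrix as a difference of two semidefinite matrices. We also use the convex envelope of the squared Frobenius norm on matrices of bounded rank, that is, the squared spectral $k$-support norm \cite{mcdonald,larsson,grussler}. Grussler, Rantzer and Giselsson \cite{grussler} show that the resulting relaxation is exact if a dual solution has a spectral gap. A similar certificate is known for low-rank correlation matrices \cite{gaosun}. Such results give no approximation ratio when the gap is absent.
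\item \textbf{Approximation schemes.} For the different problem of minimizing Euclidean stress, which is NP-hard \cite{cayton}, Anderson, Bakshi and Hopkins \cite{abh} obtain the additive error $\eps\norm D^2$ in the squared objective. Their running time is exponential in a power of the dimension.
\end{itemize}
We know of no published bound on the approximation ratio of an efficient method for the second problem in \eqref{eq:problems}.

Our main innovation is a set of random low-rank approximations that preserve the diagonal of a matrix exactly, together with a matching lower bound for their variance (Lemma~\ref{lem:lower}). Without the diagonal constraint, unbiased low-rank approximations of minimal variance were found in \cite{benzing}, see also \cite{barnes}; they level the small Eigenvalues in the same way as \eqref{eq:water} below. The iteration in \texttt{lerna+} is an energy increment argument of the kind used for regularity lemmas \cite{friezekannan}.

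\section{A new hyperbolic embedding method}

\subsection{The lerna algorithm}
Let $H\succeq0$ have Eigenvalues $h_1\ge\dots\ge h_n$, let $k\ge1$ be a target rank, and set $\tau=\sum_{a>k}h_a$. If $\tau>0$, the \emph{water level} $\theta$ is the unique solution of
\begin{equation}\label{eq:water}
\sum_{a\le k}(\theta-h_a)_+=\tau ,
\end{equation}
and otherwise $\theta=0$. The function
\[V_k(H)=\sum_{a=1}^n h_a(\theta-h_a)_+\]
is non-negative and vanishes on matrices of rank at most $k$. Define
\begin{align*}
\cF&=\{(T,H): T\succeq0,\ H\succeq0,\ T_{ii}-H_{ii}=1\text{ for all }i\},\\
f(T,H)&=\norm{A-T+H}^2+2\ip TH,\\
g(T,H)&=f(T,H)+V_1(T)+V_d(H).
\end{align*}
The function $g$ is convex, and we write $\sigma_C^2=\min_{\cF}g$. The method, displayed as Algorithm~\ref{algo:lerna}, has two parts.
\begin{itemize}
\item Step A solves the convex relaxation.
\item Steps B1 and B2 truncate the spectra of $T$ and $H$ and restore the length of each row by a random change of one coordinate. Step B3 moves all points to the upper sheet of the hyperboloid.
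\end{itemize}

\begin{algorithm}[!htb]
\caption{\texttt{lerna}$(D,d,\kappa)$}\label{algo:lerna}
\begin{description}
\item[Step A] Find $(T,H)\in\cF$ with $g(T,H)\le\sigma_C^2+\sigma_L^2/1000$.
\item[Step B1] (`Basic rounding') With $k=d$ and orthonormal Eigenvectors $\qq_a$ of $H$, set
\[\bar Y=[\sqrt{h_1}\,\qq_1\ \cdots\ \sqrt{h_k}\,\qq_k],\qquad R=H-\bar Y\bar Y^\top .\]
Independently for each $i$ with $R_{ii}>0$, choose $a\le k$ with probability $(\theta-h_a)_+/\tau$, put $r=(\bar y_{ia}^2+R_{ii})^{1/2}$, and replace $\bar y_{ia}$ by $\pm r$ with probabilities $(1\pm\bar y_{ia}/r)/2$. Call the result $Y$, with rows $\yy_i$.
\item[Step B2] Independently, do the same for $T$ with $k=1$, obtaining $\bt\in\RR^n$.
\item[Step B3] Set $\xx_i=\sign(t_i)\,(t_i,\yy_i)$.
\item[Return] The points $\xx_1,\dots,\xx_n\in\cH_d$.
\end{description}
\end{algorithm}

The first theorem says that the relaxation is at least as strong as the one solved by \texttt{hydra}, and that it is always tight up to an absolute constant. All proofs are in Appendix~\ref{app}.

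\begin{thm}[Constant-Factor Approximation]\label{thm:const}
For all $D$, $d$ and $\kappa$,
\[\sigma_L\le\sigma_C\le\sigma_H\le\sqrt{2+\sqrt2}\;\sigma_C .\]
The random choices in \texttt{lerna} can be made deterministically, so that it returns in time $(n\ell)^{O(1)}$ points of $\cH_d$ with strain at most $1.85\,\sigma_C\le1.85\,\sigma_H$.
\end{thm}

\subsection{An extension to arbitrary accuracy}
The method \texttt{lerna+}, displayed as Algorithm~\ref{algo:plus}, explores a tree of convex programs. At each node it guesses a few facts about the position of an optimal solution relative to the current one, and adds them as constraints. The possible guesses around a matrix $C$ form a list $\cL_k(C)$ of convex sets. The length of this list depends only on an accuracy parameter $\eta$, because only Eigenvectors of $C$ with index close to $k$ need individual attention. The lists and the accompanying \emph{refined rounding} are specified in Appendix~\ref{app:lists}.

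\begin{algorithm}[!htb]
\caption{\texttt{lerna+}$(D,d,\kappa,\eta)$}\label{algo:plus}
\begin{description}
\item[Step A1] Let $S$ be the strain obtained in Theorem~\ref{thm:const}. Measure all $n\times n$ matrices in units of $2S$, and set $\gamma=\eta^{122}$.
\item[Step A2] Build a tree of depth $\gamma^{-2}$ whose nodes are convex sets. The root is $\cF_0=\{P\in\cF:\norm P\le4\norm A\}$. At a node $\cK$, compute $(T,H)\in\cK$ minimizing $f$ up to the error $(\gamma/4)^2$. The children are the sets $\cK\cap(\cC\times\cC')$ with $\cC\in\cL_1(T)$ and $\cC'\in\cL_d(H)$. Discard nodes at which the solver of Appendix~\ref{app:main} finds no feasible point.
\item[Step B] At each node other than the root, apply the refined rounding independently to $T$ and $H$, with the parent's matrices as centres. Return to the original units and apply Step B3 of Algorithm~\ref{algo:lerna}.
\item[Return] The configuration of smallest strain.
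\end{description}
\end{algorithm}

The following theorem is our main result.

\begin{thm}[Near-Optimal Approximation]\label{thm:main}
Let $0<\eps\le1/2$. For a suitable $\eta$ of order $\eps$ and all $D$, $d$ and $\kappa$, the method \texttt{lerna+} returns points $\xx_1,\dots,\xx_n\in\cH_d$ such that
\[\strain(\xx_1,\dots,\xx_n)\le(1+\eps)\,\sigma_H\]
with probability at least $1/2$. Its running time is $2^{(1/\eps)^{O(1)}}(n\ell)^{O(1)}$. The implied constants are absolute; in particular, they do not depend on $d$.
\end{thm}

Taking the best of $m$ runs reduces the failure probability to $2^{-m}$.

\subsection{Remarks on exact minimization}
Over Lorentz space, one Eigendecomposition gives the exact minimum. No comparable result should be expected over $\cH_d$.

\begin{thm}[Hardness]\label{thm:hard}
For every fixed $d\ge1$, it is NP-hard to compute $\sigma_H$ within a factor $1+1/n$, even if all entries of $A$ belong to $\{1,\frac54,\frac{25}{16},\frac{17}8\}$.
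\end{thm}

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized Turing machine approximates $\sigma_H$ within $1+\eps$ in time polynomial in the input length and in $1/\eps$.

\section{Examples and Discussion}

Three examples show that the guarantees above do not follow from those of \texttt{hydra}.
\begin{description}
\item[The two minima] For the complete graph, $A$ has the Eigenvalue $-b$ with multiplicity $n-1$, where $b=\cosh\sqrt\kappa-1$. Hence $\sigma_L=b\sqrt{n-d-1}$. The first and the last $d$ Eigenvalues of $A$ sum to $n+(n-d-1)b$, while those of a Gram matrix $[\xx_i\circ\xx_j]$ of points in $\cH_d$ sum to $n$. The Hoffman--Wielandt and Cauchy--Schwarz inequalities give
\[\sigma_H/\sigma_L\ge\sqrt{(n-d-1)/(d+1)} .\]
\item[The projection of \cite{hydra}] Let $d=1$. Take two clusters of $m$ objects, with $a_{ij}=1$ within and $a_{ij}=3$ between clusters, and one more object with $a_{ij}=1$ to all others. The only negative Eigenvalue is $-2m$, and its Eigenvector separates the clusters. The leading Eigenpair comes from the block $\left(\begin{smallmatrix}4m&\sqrt{2m}\\\sqrt{2m}&1\end{smallmatrix}\right)$. As $m\to\infty$, the first coordinates found by \texttt{hydra} therefore tend to $\sqrt2$ on the clusters and to $1/\sqrt2$ for the last object. The radial projection divides them by their minimum, so the clusters tend to $(2,\pm\sqrt3)$ and the strain is $\Omega(m)$. The positions $(\sqrt2,\pm1)$ and $(1,0)$ show that $\sigma_H\le\sqrt m$.
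\item[The projection of \cite{lhydra}] This projection recomputes the first coordinate from the others. Let $d=1$. Take one cluster of $m$ objects with $a_{ij}=1$, and two objects with $a_{ij}=\sqrt2$ to the cluster and $a_{ij}=2$ to each other. The negative Eigenvalues are $-1$ and $-m/\lambda_1(A)>-1$. Projecting the output of \texttt{hydra} gives $(1,0)$ for the cluster and $(\sqrt{3/2},\pm\sqrt{1/2})$ for the two objects, with strain $\Omega(\sqrt m)$. Placing the two objects at $(\sqrt2,\pm1)$ shows that $\sigma_H\le\sqrt2$.
\end{description}
Both projections can thus miss $\sigma_H$ by a factor of order $\sqrt n$, whereas \texttt{lerna} loses at most $1.85$. The price is a convex program in place of an Eigendecomposition. We report no numerical experiments, and the dependence of \texttt{lerna+} on $\eps$, which we have not optimized, makes it a theoretical method. As in \cite{hydra}, the guarantees concern strain and not stress.

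\begin{appendix}

\section{Theoretical Results}\label{app}

We use the following standard facts on symmetric matrices $M,N$; see \cite[Ch.~III]{bhatia}.
\begin{itemize}[leftmargin=*]
\item Hoffman--Wielandt: $\sum_a(\lambda_a(M)-\lambda_a(N))^2\le\norm{M-N}^2$.
\item Trace inequality: $\ip MN\le\sum_a\lambda_a(M)\lambda_a(N)$.
\item Ky Fan: the trace of the compression of $M$ to an $m$-dimensional subspace is at least the sum of the $m$ smallest Eigenvalues of $M$.
\item Lidskii: for $k\times k$ matrices, the spectrum of $M+N$ majorizes $(\lambda_a(M)+\lambda_{k+1-a}(N))_a$. Hence $\sum_a\phi(\lambda_a(M+N))\ge\sum_a\phi(\lambda_a(M)+\lambda_{k+1-a}(N))$ for convex $\phi$.
\end{itemize}

Expanding the definition of $f$ gives, for $P=(T,H)$,
\begin{equation}\label{eq:f}
f(P)=\norm{P-(A,-A)}^2-\norm A^2 .
\end{equation}
Consequently, if $\bar P$ minimizes $f$ on a closed convex set $\cK$, then
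\begin{equation}\label{eq:pyth}
f(P)\ge f(\bar P)+\norm{P-\bar P}^2\qquad\text{for all }P\in\cK .
\end{equation}

For a random matrix $M$ let $\Var(M)=\EE\norm{M-\EE M}^2$. A \emph{$k$-rounding} of $H\succeq0$ is a random $Y\in\RR^{n\times k}$ whose rows always satisfy $|\yy_i|^2=H_{ii}$. Its \emph{bias} is $\norm{\EE YY^\top-H}$ and its \emph{variance} is $\Var(YY^\top)$. Placing independent roundings of several matrices side by side gives a rounding of their sum. The numbers of columns and the variances add, and the bias is at most the sum of the biases.

\subsection{Relaxation and basic rounding}

\begin{lem}\label{lem:split}
\begin{enumerate}[label=\alph*),leftmargin=*]
\item Let $\bt\in\RR^n$ and $Y\in\RR^{n\times d}$ satisfy $(\bt\bt^\top,YY^\top)\in\cF$. Then the points of Step B3 lie in $\cH_d$ and have strain at most $\norm{A-\bt\bt^\top+YY^\top}$.
\item There is $P^*=(T^*,H^*)\in\cF$, with ranks at most $1$ and $d$, such that $f(P^*)=\sigma_H^2$. Every $P$ with $f(P)\le\sigma_H^2$ satisfies $\norm P\le3\norm A$.
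\end{enumerate}
\end{lem}
\begin{proof}
Since $t_i^2-|\yy_i|^2=1$, we have $\xx_i\in\cH_d$. Thus $\xx_i\circ\xx_j$ is positive and equals $|t_it_j-\yy_i^\top\yy_j|$. As $a_{ij}>0$, taking the absolute value does not increase the distance to $a_{ij}$. This proves (a).

By \eqref{eq:f}, $f$ attains its minimum on the closed set of pairs in $\cF$ with ranks at most $1$ and $d$. By (a) and $\ip TH\ge0$, this minimum is at least $\sigma_H^2$. Conversely, the Gram matrix $G$ of points in $\cH_d$ has at most one positive and $d$ negative Eigenvalues. Its positive and negative parts form such a pair, with $f=\norm{A-G}^2$. The last claim follows from \eqref{eq:f} and $\sigma_H\le\norm A$.
\end{proof}

If $(T,H)\in\cF$ and $\bt$, $Y$ are independent $1$- and $d$-roundings of $T$ and $H$, part (a) gives
\begin{equation}\label{eq:biasvar}
\begin{split}
\EE\strain^2&\le\EE\norm{A-\bt\bt^\top+YY^\top}^2\\
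&=\norm{A-\EE\bt\bt^\top+\EE YY^\top}^2+\Var(\bt\bt^\top)+\Var(YY^\top).
\end{split}
\end{equation}

The first part of the next lemma is the known dual description of the spectral $k$-support norm \cite{mcdonald,grussler}. We include the short proof.

\begin{lem}\label{lem:water}
For $H\succeq0$,
\begin{equation}\label{eq:dual}
\norm H^2+V_k(H)=\sum_{a\le k}\max(h_a,\theta)^2=\max_{B\succeq0}\Big(2\ip BH-\sum_{a\le k}\lambda_a(B)^2\Big).
\end{equation}
In particular, this function is convex. Moreover, $\theta\ge h_{k+1}$ and
\begin{equation}\label{eq:tail}
\sum_{a>k}h_a^2\le h_{k+1}\tau\le\theta\tau\le V_k(H).
\end{equation}
\end{lem}
\begin{proof}
If $\tau=0$, only the second equality in \eqref{eq:dual} needs proof. If $\tau>0$, then $\theta>h_k$. Let $l<k$ be the number of $h_a\ge\theta$. By \eqref{eq:water}, the other Eigenvalues sum to $(k-l)\theta$. Since $\norm H^2+V_k(H)=\sum_ah_a\max(h_a,\theta)$, the first equality follows. In $V_k(H)$, the terms with $a\le k$ contribute at least $h_{k+1}\tau$ and the others at least $(\theta-h_{k+1})\tau$. This proves \eqref{eq:tail}.

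Set $m_a=\max(h_a,\theta)$ for $a\le k$ and $m_a=0$ otherwise. The partial sums of $(m_a)$ dominate those of $(h_a)$. The trace inequality and summation by parts give $\ip BH\le\sum_{a\le k}\lambda_a(B)m_a$ for $B\succeq0$, so the maximum is at most $\sum m_a^2$. Equality holds for the matrix $B$ with the Eigenvectors of $H$ and the Eigenvalues $\max(h_a,\theta)$, $a=1,\dots,n$.
\end{proof}

For this maximizer, $2B$ is a subgradient of \eqref{eq:dual}, and $\norm B\le\sqrt n\,\tr H\le n\norm H$.

\begin{lem}\label{lem:basic}
Step B1 produces a $k$-rounding of $H$. The matrix $H-\EE YY^\top$ is the off-diagonal part of $R$, and
\[\Var(YY^\top)\le2\theta\tau-\sum_{a\le k}(\theta-h_a)_+^2=V_k(H)+\norm R^2 .\]
\end{lem}
\begin{proof}
We may assume $\tau>0$. By construction, $|\yy_i|^2=H_{ii}$, $\EE\yy_i=\bar\yy_i$, and
\[S_i:=\EE\yy_i\yy_i^\top=\bar\yy_i\bar\yy_i^\top+\frac{R_{ii}}\tau\diag\big((\theta-h_a)_+\big)_{a\le k}.\]
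Independence of the rows gives the claim on the mean. For $i\ne j$, the variance of $\yy_i^\top\yy_j$ is $\ip{S_i}{S_j}-(\bar\yy_i^\top\bar\yy_j)^2$. For $i=j$ the variance is zero, while this expression is non-negative. Since $\tr R=\tau$, summation yields
\[\Var(YY^\top)\le\Big\lVert\sum_iS_i\Big\rVert^2-\norm{\bar Y^\top\bar Y}^2=\sum_{a\le k}\big(\max(h_a,\theta)^2-h_a^2\big).\]
The two stated forms follow from \eqref{eq:water} and \eqref{eq:dual}.
\end{proof}

We solve convex programs by the ellipsoid method, in the following form \cite[Thm.~2.4]{bubeck}. Suppose that a compact convex set in $\RR^m$ lies in a known ball of radius $r_1$ and contains a ball of radius $r_0$, and that a convex function is bounded on it by $b$ in modulus. Then $O(m^2\log(2br_1/(r_0\xi)))$ separation and subgradient queries produce a point \emph{of the set} that is optimal up to $\xi$. We apply this inside the affine hull of $\cF$. All queries are answered by Eigendecompositions.

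\begin{proof}[Proof of Theorem~\ref{thm:const}]
By \eqref{eq:f},
\[g=\norm A^2+\big(\norm T^2+V_1(T)-2\ip AT\big)+\big(\norm H^2+V_d(H)+2\ip AH\big),\]
so $g$ is convex. Taking for $B$ in \eqref{eq:dual} the positive and the negative part of $A$, respectively, and comparing with \eqref{eq:sigmaL}, we get $g\ge\sigma_L^2$. Also $\sigma_C^2\le g(P^*)=\sigma_H^2$.

Now let $(T,H)\in\cF$, $\alpha=\norm{A-T+H}$ and $V=V_1(T)+V_d(H)$. The remainders $R_T,R_H$ of Steps B1 and B2 are positive semidefinite, so \eqref{eq:tail} gives
\[\norm{R_T-R_H}^2\le\norm{R_T}^2+\norm{R_H}^2\le V.\]
By Lemma~\ref{lem:basic}, the right side of \eqref{eq:biasvar} is at most
\[(\alpha+\sqrt V)^2+2V\le(2+\sqrt2)(\alpha^2+V)\le(2+\sqrt2)\,g(T,H),\]
because $2+\sqrt2$ is the larger Eigenvalue of $\left(\begin{smallmatrix}1&1\\1&3\end{smallmatrix}\right)$. For a minimizer of $g$, this proves $\sigma_H^2\le(2+\sqrt2)\sigma_C^2$. For the pair from Step A, the bound is at most $1.001(2+\sqrt2)\sigma_C^2<1.85^2\sigma_C^2$.

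Each term of $\norm{A-\bt\bt^\top+YY^\top}^2$ involves at most two of the independent rows $(t_i,\yy_i)$, and each row takes at most $4d$ values. We can thus compute conditional expectations exactly and fix the rows one at a time without increasing the expectation.

Finally, $\cF_0$ contains the minimizers of $g$, by Lemma~\ref{lem:split}(b). It also contains the unit ball around $(2I,I)$ in the affine hull, since $\norm A\ge n$. On $\cF_0$ we have $g=O(n\norm A^2)$, so Step A takes time $(n\ell)^{O(1)}$.
\end{proof}

\subsection{Roundings with small bias}
From now on, $\eta$ is smaller than a suitable absolute constant and $1/\eta$ is an even integer. Up to the end of Appendix~\ref{app:main}, all implied constants are absolute. We first show how to repair a diagonal that is nearly correct.

\begin{lem}\label{lem:rescale}
Let $H\succeq0$, let $Z\in\RR^{n\times k}$ be random with rows $\zz_i$, and set
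\[e(Z,H)=\sum_i\big(|\zz_i|-\sqrt{H_{ii}}\big)^2 .\]
Suppose that $\EE\norm Z_{\mathrm{op}}^4\le c^2$ and $\EE\,e(Z,H)^2\le\rho^2$. Rescale the rows to the lengths $\sqrt{H_{ii}}$, giving zero rows any direction. The resulting $k$-rounding $Y$ satisfies
\[\big(\EE\norm{YY^\top-ZZ^\top}^2\big)^{1/2}\le2\sqrt{c\rho}+\rho .\]
In particular, passing from $ZZ^\top$ to $YY^\top$ changes the mean and the square root of the variance by at most this amount.
\end{lem}
\begin{proof}
We have $\norm{Y-Z}^2=e(Z,H)$ and $\norm{YY^\top-ZZ^\top}\le2\norm Z_{\mathrm{op}}\norm{Y-Z}+\norm{Y-Z}^2$. Apply the Minkowski and Cauchy--Schwarz inequalities.
\end{proof}

The next lemma shows that the variance $V_k(H)$ is nearly attainable, with small bias, as soon as each single discarded Eigenvalue is small.

\begin{lem}\label{lem:small}
For every $H\succeq0$ one can sample in polynomial time a $k$-rounding with the following property. If $V_k(H)\le2$ and $h_{k+1}\le2\eta^5$, then its bias is $O(\eta)$ and its variance is at most $V_k(H)+O(\eta)$.
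\end{lem}
\begin{proof}
If $\theta=0$ or $\theta>\eta^3$, use the basic rounding. By \eqref{eq:tail} we have $\norm R^2\le4\eta^2$, and Lemma~\ref{lem:basic} applies.

Let $0<\theta\le\eta^3$. Keep the $l<k$ columns $\sqrt{h_a}\,\qq_a$ with $h_a\ge\theta$. It remains to find a $(k-l)$-rounding of the rest $H'$, which has trace $(k-l)\theta$. Divide $[0,\theta)$ into $1/\eta$ equal half-open intervals and group the remaining indices according to the interval containing $h_a$. For a group $I$ of size $m$, let $W_I$ have the columns $\sqrt{h_a}\,\qq_a$, $a\in I$, and set
\[H_I=W_IW_I^\top,\qquad\beta=\tr H_I,\qquad r=\lfloor\beta/\theta\rfloor<m .\]
If $r=0$, let $Z_I$ have no columns. Otherwise let $Z_I=\sqrt{m/r}\,W_IU$, where $U$ is a uniformly random $m\times r$ matrix with orthonormal columns. Let $Z$ consist of independent matrices $Z_I$, padded with zeros to $k-l$ columns.

\emph{Mean.} If $r\ge1$, then $\EE Z_IZ_I^\top=H_I$. If $r=0$, then $\norm{H_I}<\theta$. Hence $\EE ZZ^\top\preceq H'$ and $\norm{\EE ZZ^\top-H'}\le\theta/\eta\le\eta^2$.

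\emph{Variance.} Let $r\ge1$ and $\Pi=UU^\top$. The entry $\Pi_{11}$ has the distribution $\mathrm{Beta}(\frac r2,\frac{m-r}2)$, and $\sum_b\Pi_{1b}^2=\Pi_{11}$. By symmetry,
\[\Var(\Pi_{11})=\frac{2r(m-r)}{m^2(m+2)},\qquad\Var(\Pi_{12})=\frac{r(m-r)}{m(m-1)(m+2)}\le\frac{r(m-r)}{m^3}.\]
Using $\beta^2/r\le\theta\beta+2\theta^2$ and $\sum_{I}h_a^2/r\le2\theta^2$, we obtain
\begin{align*}
\Var(Z_IZ_I^\top)&=\frac{m^2}{r^2}\sum_{a,b\in I}h_ah_b\Var(\Pi_{ab})\le\Big(\frac1r-\frac1m\Big)\Big(\beta^2+\sum_Ih_a^2\Big)\\
&\le\theta\beta-\frac{\beta^2}m+4\theta^2=\sum_Ih_a(\theta-h_a)+\sum_I\Big(h_a-\frac\beta m\Big)^2+4\theta^2 .
\end{align*}
The last sum does not decrease if the mean $\beta/m$ is replaced by the endpoint $z$ of the interval that is nearer to $\{0,\theta\}$. As
\[(h_a-z)^2\le\eta\theta\min(h_a,\theta-h_a)\le2\eta\,h_a(\theta-h_a),\]
we get $\Var(ZZ^\top)\le(1+2\eta)V_k(H)+4\theta^2/\eta=V_k(H)+O(\eta)$.

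\emph{Diagonal.} The triangle inequality gives $e(Z,H')\le\sum_Ie(Z_I,H_I)$. If $r=0$, the summand is $\beta<\theta$. If $r\ge1$, the $i$-th row of $Z_I$ has squared length $(H_I)_{ii}\,\xi$, where $\xi$ is distributed as $\frac mr\Pi_{11}$. Multiplying $\xi$ by an independent variable $\chi^2_m/m$ gives a variable $\chi_r^2/r$. By Jensen's inequality,
\[\EE(\sqrt\xi-1)^4\le\EE(\xi-1)^4\le\EE(\chi^2_r/r-1)^4=12(r+4)/r^3\le64/r^2 .\]
So $e(Z_I,H_I)$ has $L^2$-norm at most $8\beta/r\le16\theta$. Moreover, $\norm Z_{\mathrm{op}}^2\le\theta+\norm{ZZ^\top-\EE ZZ^\top}$. Lemma~\ref{lem:rescale} applies with $c=O(1)$ and $\rho=16\eta^2$, and completes the proof.
\end{proof}

An Eigenvalue that is not small can be removed by merging it into many larger ones.

\begin{lem}\label{lem:merge}
Let $H=WW^\top+\ww\ww^\top$, where $\ww$ and the $p$ columns of $W$ are mutually orthogonal. Let $|\ww|^2=h$, and let the squared lengths of the columns lie in $[h,\lambda]$. Then one can sample in polynomial time a $p$-rounding of $H$ with bias $O(\lambda/\sqrt p)$ and variance at most $2\lambda h-h^2+O(\lambda^2/\sqrt p)$.
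\end{lem}
\begin{proof}
We may assume $h>0$. Let $\vv\in\RR^p$ have independent uniform entries $\pm p^{-1/2}$, and set $\uu=W\vv$. The number $\mu=|\uu|^2\in[h,\lambda]$ does not depend on $\vv$. With $\alpha=\sqrt{1-h/\mu}$, define
\[Z=W(I-\vv\vv^\top)+(\ww+\alpha\uu)\vv^\top .\]
Then
\[ZZ^\top-H=\alpha(\ww\uu^\top+\uu\ww^\top)-\frac h\mu\uu\uu^\top .\]
This matrix has squared norm $2\mu h-h^2\le2\lambda h-h^2\le\lambda^2$, so $\norm Z_{\mathrm{op}}^2\le2\lambda$. Its mean $-\frac h{\mu p}WW^\top$ has norm at most $\lambda/\sqrt p$.

Rows with $H_{ii}=0$ vanish in $Z$. For the others,
\[\big(|\zz_i|-\sqrt{H_{ii}}\big)^2\le\frac{(|\zz_i|^2-H_{ii})^2}{H_{ii}}\le\frac{8w_i^2u_i^2+2u_i^4}{H_{ii}} .\]
Khintchine's inequality gives $\EE u_i^4\le3(H_{ii}/p)^2$ and $\EE u_i^8\le105(H_{ii}/p)^4$. Hence $e(Z,H)$ has $L^2$-norm $O(h/p+\tr H/p^2)=O(\lambda/p)$. Now apply Lemma~\ref{lem:rescale}.
\end{proof}

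\subsection{A matching lower bound}\label{app:lists}
Merging can cost more variance than $V_k$ accounts for. The next lemma shows that a matrix of rank $k$ pays the same price, once a diagonal block around position $k$ is prescribed. Its right side should be compared with Lemmas~\ref{lem:basic} and~\ref{lem:merge}.

\begin{lem}\label{lem:lower}
Let $1\le\nu<k<k+s\le n$. Partition matrices into blocks according to
\[I_1=\{a\le k-\nu\},\qquad I_2=\{k-\nu<a\le k+s\},\qquad I_3=\{a>k+s\}.\]
Let $C=\diag(c_1,\dots,c_n)$ with $c_1\ge\dots\ge c_n\ge0$, and set $\lambda=c_{k-\nu}$. Let $H^*\succeq0$ have rank at most $k$, and let $(u_a)_{a\in I_2}$ be the Eigenvalues of $H^*_{22}$ in descending order. Then for every $\vartheta\in[0,\lambda]$,
\begin{equation}\label{eq:lower}
\begin{split}
\norm{H^*-\diag(C_{11},H^*_{22},0)}^2\ge2\vartheta\tr H^*_{33}&-\sum_{k-\nu<a\le k}(\vartheta-u_a)_+^2\\
&+\sum_{k<a\le k+s}(2\lambda u_a-u_a^2).
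\end{split}
\end{equation}
\end{lem}
\begin{proof}
Write $H^*=XX^\top$, where $X\in\RR^{n\times k}$ has the row blocks $X_1,X_2,X_3$. Set $M_i=X_i^\top X_i$ and $M=M_1+M_2+M_3$. Let $\mu_b=\lambda_b(M_1)$, which vanishes for $b>k-\nu$. Since $\norm{H^*}=\norm M$, the trace inequality bounds the left side of \eqref{eq:lower} from below by
\begin{equation}\label{eq:lower1}
\norm M^2-\sum_{a\in I_2}u_a^2-\sum_{b\le k-\nu}(2c_b\mu_b-c_b^2).
\end{equation}
The function $\phi(x)=x^2-(\vartheta-x)_+^2$ is convex, and $y^2-2\vartheta(y-x)\ge\phi(x)$ whenever $y\ge x$. Apply this to $y=\lambda_b(M)$ and $x=\lambda_b(M_1+M_2)$, sum over $b$, and use Lidskii's theorem:
\[\norm M^2-2\vartheta\tr H^*_{33}\ge\sum_{b\le k}\phi\big(\lambda_b(M_1+M_2)\big)\ge\sum_{b\le k}\phi(\mu_b+u'_b).\]
Here $u_1'\le\dots\le u_k'$ are the Eigenvalues of $M_2$. The last $\nu$ of them are the $u_a$ with $k-\nu<a\le k$, and the others sum to $\sum_{k<a\le k+s}u_a$. The terms with $b>k-\nu$ thus contribute $\sum_{k-\nu<a\le k}\phi(u_a)$. For $b\le k-\nu$, the tangent to $\phi$ at $c_b\ge\lambda\ge\vartheta$ gives
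\[\phi(\mu_b+u_b')\ge2c_b\mu_b-c_b^2+2\lambda u_b' .\]
Inserting these bounds into \eqref{eq:lower1} proves the claim.
\end{proof}

We can now specify the two ingredients of Algorithm~\ref{algo:plus}. Set
\[\delta=\eta^5,\qquad s=\eta^{-12},\qquad p=\eta^{-46},\qquad\nu=(s+1)p,\qquad\gamma=\eta^{122}.\]
If $n<k+s$, append zero rows and columns to all matrices. Let the \emph{centre} $C\succeq0$ have Eigenvalues $c_1\ge\dots\ge c_n$ and orthonormal Eigenvectors $\vv_a$. Blocks refer to this basis and to the index sets $I_1,I_2,I_3\subseteq\{1,\dots,n\}$ above; $I_1$ is empty if $k\le\nu$.

\begin{description}
\item[The list $\cL_k(C)$] Each set of the list consists of all $H\succeq0$ that satisfy
\begin{equation}\label{eq:budget}
\norm{H-C}^2+V_k(H)\le w
\end{equation}
for one value $w\in\{\eta,2\eta,\dots,2\}$, together with at most one prescribed inequality of the forms
\begin{align}
\pm\vv_a^\top(H-C)\vv_b&\ge2\gamma&&(a,b\in I_2),\label{eq:cut}\\
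\tr H_{33}&\le\tau_0&&(\tau_0\in\gamma\mathbb N,\ \tau_0\le5/\delta).\label{eq:trace}
\end{align}
There are $\eta^{-O(1)}$ such sets, and they are convex by Lemma~\ref{lem:water}.
\item[Refined rounding of $H$ with centre $C$] If $c_{k+1}\le\delta$ or $k\le\nu$, use Lemma~\ref{lem:small}. Otherwise split the Eigendecomposition of $H$ into the following parts and round them independently.
\begin{enumerate}[label=(\roman*)]
\item The Eigenpairs with $a\le k-\nu$ are factorized exactly.
\item Those with $k-\nu<a\le k-p$ form $s$ groups of size $p$. Each group absorbs one of the Eigenpairs with $k<a\le k+s$, by Lemma~\ref{lem:merge}.
\item Those with $k-p<a\le k$ or $a>k+s$ together receive the basic $p$-rounding.
\end{enumerate}
This uses $(k-\nu)+sp+p=k$ columns.
\end{description}

\begin{lem}\label{lem:key}
Let $H^*\succeq0$ have rank at most $k$, and let $\norm{H^*-C}\le1$. Then there is $\cC\in\cL_k(C)$ such that:
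\begin{enumerate}[label=\alph*),leftmargin=*]
\item $H^*$ satisfies the scalar inequalities defining $\cC$ with slack at least $\gamma$.
\item For every $H\in\cC$ with $\norm{H-C}\le\gamma$, the refined rounding has bias $O(\eta)$ and variance at most $\norm{H^*-C}^2+O(\eta)$.
\end{enumerate}
\end{lem}
\begin{proof}
Choose $w$ with $\eta\le w-\norm{H^*-C}^2\le2\eta$. As $V_k(H^*)=0$, the matrix $H^*$ satisfies \eqref{eq:budget} with the required slack. Every $H$ as in (b) has $V_k(H)\le w\le2$ and $|h_a-c_a|\le\gamma$ for all $a$.

If $c_{k+1}\le\delta$, add no further inequality; then (b) follows from Lemma~\ref{lem:small}. If some entry of $H^*_{22}-C_{22}$ exceeds $3\gamma$ in modulus, add the corresponding inequality \eqref{eq:cut}; then (b) is vacuous.

Assume that neither case occurs. The Eigenvalues $u_a$ of $H^*_{22}$ then satisfy
\begin{equation}\label{eq:close}
|u_a-c_a|\le3\gamma(\nu+s)=O(\eta^{64}),\qquad a\in I_2 .
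\end{equation}
In particular $u_{k+1}\ge\delta/2$. This forces $k>\nu$, since otherwise $H^*_{22}$ would have rank greater than $k$. The refined rounding is therefore given by (i)--(iii). Set $\tau^*=\tr H^*_{33}$. If $\tau^*\le4/\delta$, add \eqref{eq:trace} with $\gamma\le\tau_0-\tau^*\le2\gamma$, and otherwise add nothing. Then (a) holds. Let $H$ be as in (b).

\emph{The small Eigenvalues.} As $h_{k+1}\ge\delta/2$, \eqref{eq:tail} gives $\sum_{a>k}h_a\le4/\delta$. Hence $h_{k+s}\le4/(\delta s)$, and
\begin{equation}\label{eq:smalltail}
\sum_{a>k+s}h_a^2\le\frac{16}{\delta^2s}=16\eta^2,\qquad\tau':=\sum_{a>k+s}h_a\le\min(4/\delta,\ \tau^*+2\gamma).
\end{equation}
The last bound uses Ky Fan's inequality when $\tau^*\le4/\delta$. By Hoffman--Wielandt, $\norm{C_{33}}\le5\eta$. The left side of \eqref{eq:lower} is thus at most
\[\norm{H^*-\diag(C_{11},C_{22},0)}^2\le(\norm{H^*-C}+5\eta)^2\le2 .\]

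\emph{The lower bound.} Let $\lambda=c_{k-\nu}>\delta$. By \eqref{eq:close}, $0\le u_a\le\frac32\lambda$ on $I_2$. Taking $\vartheta=0$ in \eqref{eq:lower} gives $\lambda u_{k+1}/2\le2$, so $\lambda\le8/\delta$. Replacing each $u_a$ by $h_a$ therefore changes the right side of \eqref{eq:lower} by $O((\nu+s)\lambda\eta^{64})=O(\eta)$. Together with \eqref{eq:smalltail}, we obtain for all $\vartheta\in[0,\lambda]$
\begin{equation}\label{eq:lowerH}
2\vartheta\tau'-\sum_{k-\nu<a\le k}(\vartheta-h_a)_+^2+\sum_{k<a\le k+s}(2\lambda h_a-h_a^2)\le\norm{H^*-C}^2+O(\eta).
\end{equation}

\emph{The rounding.} Part (i) has no bias and no variance. All Eigenvalues in (ii) are at most $\lambda+\gamma=O(\eta^{-5})$, and $s\,\eta^{-10}/\sqrt p=\eta$. By Lemma~\ref{lem:merge}, part (ii) has bias $O(\eta)$ and variance at most
\[\sum_{k<a\le k+s}(2\lambda h_a-h_a^2)+O(\eta).\]
Let $\theta'$ be the water level of part (iii). By Lemma~\ref{lem:basic} and \eqref{eq:smalltail}, this part has bias at most $4\eta$ and variance at most
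\[v=2\theta'\tau'-\sum_{k-p<a\le k}(\theta'-h_a)_+^2 .\]
Equation \eqref{eq:water} gives $\theta'\le h_{k-p+1}+\tau'/p$. Hence $\vartheta=(\theta'-\tau'/p-\gamma)_+$ is at most each of $\theta'$, $h_{k-p+1}$ and $\lambda$. In particular $(\vartheta-h_a)_+=0$ for $a\le k-p$, and
\[v\le2\vartheta\tau'-\sum_{k-\nu<a\le k}(\vartheta-h_a)_+^2+2\tau'(\tau'/p+\gamma).\]
The last term is $O(\eta)$. Adding the variances and applying \eqref{eq:lowerH} proves (b).
\end{proof}

\subsection{Near-optimal strain minimization}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work in the units of Step A1: the matrices $A,T,H$, all strains, and the constant $1$ in the definition of $\cF$ are divided by $2S$. Then $1/4\le\sigma_H\le1/2$ and $1/4\le\norm A\le e^\ell$.

Call a node \emph{good} if the pair $P^*$ of Lemma~\ref{lem:split} satisfies, with slack at least $\gamma$, all the inequalities \eqref{eq:budget}--\eqref{eq:trace} imposed on it. The root is good. On $\cF_0$, the left sides of these inequalities are $O(n\norm A)$-Lipschitz. A good node therefore contains the ball of radius $r_0$ around $P^*+r_0(I,I)$ in the affine hull of $\cF$, where $r_0$ is a small constant multiple of $\gamma/(n^2\norm A)$. At every node we run the ellipsoid method for the number of steps that suffices for this radius and the accuracy $(\gamma/4)^2$. This takes time $(n\ell/\eta)^{O(1)}$ and succeeds at all good nodes. The tree has $(\eta^{-O(1)})^{\gamma^{-2}}=2^{\eta^{-O(1)}}$ nodes, which gives the running time. By Lemma~\ref{lem:split}(a), every configuration produced lies in $\cH_d$.

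At a good node, let $P$ be the computed pair and $\bar P$ the exact minimizer of $f$. Since $f\ge0$ on $\cF$, \eqref{eq:pyth} gives
\[\norm{P-\bar P}\le\gamma/4,\qquad\norm{P^*-\bar P}\le\sigma_H\le1/2 .\]
Thus $\norm{P^*-P}\le1$, and Lemma~\ref{lem:key}, applied to both components, selects a good child. We obtain a path of good nodes $\cK_0\supseteq\cK_1\supseteq\dots$ of length $\gamma^{-2}$, with computed pairs $P_l$ and minimizers $\bar P_l$. Again by \eqref{eq:pyth},
\[\sum_{l<\gamma^{-2}}\norm{\bar P_{l+1}-\bar P_l}^2\le\sum_{l<\gamma^{-2}}\big(f(\bar P_{l+1})-f(\bar P_l)\big)\le\sigma_H^2\le\frac14 .\]
So for some $l$ we have $\norm{\bar P_{l+1}-\bar P_l}\le\gamma/2$, and hence $\norm{P_{l+1}-P_l}\le\gamma$. Lemma~\ref{lem:key}(b) applies to both roundings at $\cK_{l+1}$. By \eqref{eq:biasvar}, the configuration produced there satisfies
\begin{align*}
\EE\strain^2&\le\big(\sqrt{f(P_{l+1})}+O(\eta)\big)^2+\norm{P^*-P_l}^2+O(\eta)\\
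&\le f(\bar P_{l+1})+\norm{P^*-\bar P_{l+1}}^2+O(\eta)\\
&\le f(P^*)+O(\eta)=(1+O(\eta))\,\sigma_H^2 .
\end{align*}
Choose $\eta$ of order $\eps$ such that this is at most $(1+\eps)\sigma_H^2$. The variable $\strain^2-\sigma_H^2$ is non-negative. By Markov's inequality, it is at most $2\eps\sigma_H^2$ with probability at least $1/2$, and then $\strain\le(1+\eps)\sigma_H$.
\end{proof}

\subsection{Hardness}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from the maximum cut problem for unweighted graphs, which is NP-hard \cite{gjs}. Implied constants may depend on $d$. Let $[b_{ij}]$ be the adjacency matrix of a graph on $N$ vertices, with $N$ large, and set
\[c^*=\min_{\omega\in\{\pm1\}^N}\sum_{i\ne j}(b_{ij}+\omega_i\omega_j)^2\le4N^2 .\]
The sum is twice the number of non-edges plus eight times the number of uncut edges. Hence the integer $c^*$ determines the size of a maximum cut.

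Consider the points of $\cH_d$
\[\zz_1=\ee_1,\qquad\zz_k=\tfrac54\ee_1+\tfrac34\ee_k\quad(2\le k\le d),\qquad\ww_\pm=\tfrac54\ee_1\pm\tfrac34\ee_{d+1}.\]
The instance has one object for each vertex and $d$ classes of $N^8$ anchor objects. The entry of $A$ is $\zz_k\circ\zz_l$ for anchors of classes $k$ and $l$, it is $\zz_k\circ\ww_+=\zz_k\circ\ww_-$ for an anchor of class $k$ and a vertex, and it is $(25+9b_{ij})/16$ for distinct vertices $i,j$. Placing the anchors at $\zz_k$ and vertex $i$ at $\ww_{\omega_i}$ shows that $\sigma_H\le\frac9{16}\sqrt{c^*}\le2N$.

Conversely, take an optimal configuration, and let $\bar\zz_k\in\Lor$ be the average of the anchors of class $k$. Set $\Gamma=[\bar\zz_k\circ\bar\zz_l]$ and $\vv_i=(\bar\zz_k\circ\xx_i)_k$ for each vertex $i$. By Cauchy--Schwarz, these differ from $[\zz_k\circ\zz_l]$ and $(\zz_k\circ\ww_+)_k$ by $O(\sigma_H/N^4)=O(N^{-3})$. Thus $\Gamma$ has one positive and $d-1$ negative Eigenvalues, and the Lorentz-orthogonal complement of the $\bar\zz_k$ is spanned by a vector $\uu$ with $\uu\circ\uu=-1$. If $s_i$ is the coefficient of $\xx_i$ along $\uu$, then
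\[\xx_i\circ\xx_j=\vv_i^\top\Gamma^{-1}\vv_j-s_is_j=\tfrac{25}{16}-s_is_j+O(N^{-3}),\]
because the projection of $\ww_\pm$ onto the span of the $\zz_k$ is $\frac54\ee_1$. The case $i=j$ gives $s_i=\frac34\omega_i+O(N^{-3})$ with signs $\omega_i$. Counting only pairs of vertices, we find $\sigma_H\ge\frac9{16}\sqrt{c^*}-O(N^{-2})$.

Since $n\ge N^8$, any approximation of $\sigma_H$ within a factor $1+1/n$ has square $\frac{81}{256}c^*+O(1/N)$, and so determines $c^*$.
\end{proof}

\subsection{Comparison to spherical embedding}
The spherical analogue of our problem is the nearest low-rank correlation matrix problem \cite{gaosun}. Given a symmetric matrix $A$ with unit diagonal, it asks for
\[\min\big\{\norm{A-YY^\top}:Y\in\RR^{n\times d},\ |\yy_i|=1\text{ for all }i\big\}.\]
Lemmas~\ref{lem:water}--\ref{lem:key} do not involve the Lorentz structure and apply here unchanged. Omit $T$ and Step B3, let $\cF=\cF_0$ be the set of all correlation matrices, and put $f(H)=\norm{A-H}^2$. Let $\sigma_L$ be the distance from $A$ to the positive semidefinite matrices of rank at most $d$, and $\ell=\log(2(n+\norm A)/\sigma_L)$. Then \eqref{eq:pyth} and \eqref{eq:biasvar} remain true. The set $\cF$ has diameter at most $2n$ and contains the unit ball around $I$ in its affine hull, so the balls needed for the ellipsoid method arise by moving $H^*$ slightly towards $I$. The proofs of Theorems~\ref{thm:const} and~\ref{thm:main} therefore give the factors $1.85$ and $1+\eps$ for this problem too, again with running time bounds that do not depend on the rank.

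\end{appendix}

\begin{thebibliography}{99}

\bibitem{abh} P.~Anderson, A.~Bakshi and S.~B. Hopkins. Additive approximation schemes for low-dimensional embeddings. In \emph{Proc. SODA}, pages 5440--5488, 2026. arXiv:2509.09652.

\bibitem{barnes} L.~P. Barnes, S.~Cameron and B.~Howard. On unbiased low-rank approximation with minimum distortion. arXiv:2505.09647, 2025.

\bibitem{benzing} F.~Benzing, M.~M. Gauy, A.~Mujika, A.~Martinsson and A.~Steger. Optimal Kronecker-sum approximation of real time recurrent learning. In \emph{Proc. ICML}, 2019.

\bibitem{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{bubeck} S.~Bubeck. Convex optimization: algorithms and complexity. \emph{Foundations and Trends in Machine Learning}, 8:231--357, 2015.

\bibitem{cayton} L.~Cayton and S.~Dasgupta. Robust Euclidean embedding. In \emph{Proc. ICML}, 2006.

\bibitem{desa} C.~De~Sa, A.~Gu, C.~R\'e and F.~Sala. Representation tradeoffs for hyperbolic embeddings. arXiv:1804.03329, 2018.

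\bibitem{friezekannan} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19:175--220, 1999.

\bibitem{gaosun} Y.~Gao and D.~Sun. A majorized penalty approach for calibrating rank constrained correlation matrix problems. Preprint, 2010.

\bibitem{gjs} M.~R. Garey, D.~S. Johnson and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1:237--267, 1976.

\bibitem{grussler} C.~Grussler, A.~Rantzer and P.~Giselsson. Low-rank optimization with convex constraints. \emph{IEEE Transactions on Automatic Control}, 63, 2018. arXiv:1606.01793.

\bibitem{hydra} M.~Keller-Ressel and S.~Nargang. Hydra: a method for strain-minimizing hyperbolic embedding of network- and distance-based data. \emph{Journal of Complex Networks}, 8(1):cnaa002, 2020. arXiv:1903.08977.

\bibitem{lhydra} M.~Keller-Ressel and S.~Nargang. Strain-minimizing hyperbolic network embeddings with landmarks. arXiv:2207.06775, 2022.

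\bibitem{kume} A.~Kume, P.~Weigel and S.~F. Huckemann. MDCS and PNCC: Multidimensional curvature scaling and principal nested constant curvature spaces. arXiv:2612.12030, 2026.

\bibitem{larsson} V.~Larsson and C.~Olsson. Convex low rank approximation. \emph{International Journal of Computer Vision}, 120:194--214, 2016.

\bibitem{mcdonald} A.~M. McDonald, M.~Pontil and D.~Stamos. Spectral $k$-support norm regularization. In \emph{Advances in Neural Information Processing Systems 27}, 2014.

\bibitem{hdm} P.~Tabaghi and I.~Dokmani\'c. Hyperbolic distance matrices. In \emph{Proc. KDD}, 2020. arXiv:2005.08672.

\bibitem{wilson} R.~C. Wilson, E.~R. Hancock, E.~Pekalska and R.~P.~W. Duin. Spherical and hyperbolic embeddings of data. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 36:2255--2269, 2014.

\end{thebibliography}

\end{document}
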